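\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\allowdisplaybreaks

\begin{document}

\title{Short Proofs of Zero-Rate Error Exponents for One-Way and Two-Way AWGN Channels with Active Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short, self-contained proofs are given for the error exponents that Palacio-Baus and Devroye obtained for sending one of a finite number $M$ of messages, at fixed block length, over an AWGN channel with active AWGN feedback. Let $S_1,S_2>0$ be the forward and feedback signal-to-noise ratios. For $M\ge2$ and the expected block (EXP) power constraint on both links, the exponent $\frac{M}{M-1}(S_1+S_2)$ is achieved with three transmissions, and the dominant error event is bounded using four independent noise samples. For $M\ge3$ and the almost sure (AS) constraint on both links, a code of the same shape achieves $\min\{\frac{2M}{7M-6}S_1,\frac{M}{4(M-1)}S_2\}$, which is at least their exponent. Their active feedback regions for the two-way channel follow by splitting the energy. A separate argument shows that the one-way EXP exponent is optimal for each fixed $M$.
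\end{abstract}

\section{Introduction}

The error exponent of a sequence of codes of block length $n$ and error probability $\prob_e^{(n)}$ is
\begin{equation}\label{eq:exponent}
\liminf_{n\to\infty}-\frac1n\ln\prob_e^{(n)}.
\end{equation}
On the additive white Gaussian noise (AWGN) channel, feedback can raise this quantity even when the feedback link is itself noisy. The size of the gain depends on how power is limited. A terminal with inputs $X_1,\dots,X_n$ and power $P$ may be subject to the
\begin{itemize}
\item almost sure (AS) constraint, $\sum_k X_k^2\le nP$ with probability one, or the
\item expected block (EXP) constraint, $\Ex\big[\sum_k X_k^2\big]\le nP$.
\end{itemize}
The second allows very large inputs as long as they are rare, a freedom that has been exploited since Schalkwijk and Kailath \cite{SK}.

Palacio-Baus and Devroye \cite{PD} proved one theorem under each constraint for a finite number of messages and active noisy feedback. They then derived error exponent regions for the two-way channel from these two theorems. This article gives short proofs of both theorems and of the two regions that follow from them.

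\subsection{Contributions}

\begin{enumerate}
\item Theorem~\ref{th:AS} (AS constraint, $M\ge3$) contains \cite[Theorem 1]{PD}. The receiver feeds back one message instead of a pair, and no protection regions are needed. The feedback term of the exponent improves for $M\ge4$.
\item Theorem~\ref{th:EXP} (EXP constraint, $M\ge2$) is \cite[Theorem 2]{PD}. The seven transmissions of the nested scheme in \cite{PD} become three, and the geometry of the decoding regions reduces to reading two coordinates on each link.
\item Theorems~\ref{th:AS2} and~\ref{th:EXP2} contain the two-way regions of \cite[Theorems 4 and 5]{PD}.
\item Proposition~\ref{prop:converse} shows that, for fixed $M$, no code beats the exponent of Theorem~\ref{th:EXP}. It is not used in the other proofs.
\end{enumerate}
The proofs of Theorems~\ref{th:AS}--\ref{th:EXP2} use only the union bound and the tail bound
\begin{equation}\label{eq:tail}
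\prob(G\ge t)\le e^{-t^2/(2\operatorname{Var}G)}\qquad\text{for a centered Gaussian $G$ and $t\ge0$.}
\end{equation}

\subsection{Article outline}

Sections~\ref{sec:one} and~\ref{sec:two} state the one-way and two-way results and review earlier work. Sections~\ref{sec:AS}--\ref{sec:twoproof} prove the four theorems, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:M} lets $M$ grow with $n$, and Section~\ref{sec:end} concludes.

\textbf{Notation.} $\prob_w$ denotes probability given that message $w$ is sent. We write $e_1,\dots,e_M$ for the standard basis of $\mathbb R^M$ and put
\[
\kappa=\frac{M}{M-1},\qquad c_w=e_w-\frac1M(1,\dots,1).
\]
The vectors $c_w$ form the usual simplex code. They satisfy $\|c_w\|^2=1/\kappa$ and $c_w-c_v=e_w-e_v$, and their coordinates lie in $(-1,1)$.

\section{Error exponents for the one-way AWGN channel}\label{sec:one}

\subsection{Definitions}

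The message $W$ is uniform on $\{1,\dots,M\}$. At time $k$ the transmitter sends $X_k=f_k(W,Z^{k-1})$, and the receiver observes $Y_k$, which is $X_k$ plus noise. The receiver sends $U_k=g_k(Y^k)$, and the transmitter observes $Z_k$, which is $U_k$ plus noise. After $n$ uses the receiver outputs an estimate $\phi(Y^n)$ of $W$. The noise samples are centered Gaussians, independent of each other and of $W$. Their variances are $\sigma^2$ on the forward link and $\sigma_{\rm FB}^2$ on the feedback link, and the corresponding powers are $P$ and $P_{\rm FB}$.

We rescale each link so that its noise has variance one. The energy budgets are then $nS_1$ and $nS_2$, where
\[
S_1=P/\sigma^2,\qquad S_2=P_{\rm FB}/\sigma_{\rm FB}^2
\]
are assumed positive and finite. Let $E^{\rm AS}$ and $E^{\rm EXP}$ be the best value of \eqref{eq:exponent} when the named constraint is imposed on both links.

\subsection{Past work}

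Without feedback the best exponent is $\kappa S_1/4$ \cite{Shannon}. Under the AS constraint, noiseless feedback raises it to $S_1/2$ \cite{Pinsker}.

\subsubsection{AS constraint}
Xiang and Kim \cite{XK}, following Burnashev and Yamamoto \cite{BY}, use a simplex code and then antipodal signaling between the two most likely messages. Their feedback is passive, meaning $U_k=Y_k$, and they cope with its noise through protection regions governed by a parameter $s$. Palacio-Baus and Devroye keep these regions and encode the most likely pair on the feedback link. For $M\ge3$ and $s\in[0,1]$ they obtain \cite[Theorem 1]{PD}
\begin{equation}\label{eq:PD1}
E^{\rm AS}\ge\min\left\{\frac{Mh}{2(Mh+3(M-2))}\,S_1,\ \frac{L}{4(L-1)}\,S_2\right\},
\qquad h=s^2-2s+4,\quad L=\binom M2 .
\end{equation}

\subsubsection{EXP constraint}
Kim, Lapidoth and Weissman \cite{KLW} treat $M=2$. With the AS constraint on the feedback link only, they achieve $S_1/2+2S_2$ by a transmission, an echo and a rare loud retransmission \cite[Section 5]{KLW}. With the EXP constraint on both links they achieve $2(S_1+S_2)$. This second result uses a building block made of a transmission with erasure decoding, a loud NACK and a loud retransmission. The block is run once in each direction and is followed by a further retransmission. The proof of \cite[Theorem 2]{PD} extends this nested scheme to $M=3$ and then to all $M$.

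\subsection{Results}

\begin{theorem}\label{th:AS}
For $M\ge3$,
\[
E^{\rm AS}\ge\min\left\{\frac{2M}{7M-6}\,S_1,\ \frac{\kappa}{4}\,S_2\right\}.
\]
\end{theorem}

This implies \eqref{eq:PD1} for every $s$. The first term of \eqref{eq:PD1} increases with $h\le4$ and equals $\frac{2M}{7M-6}S_1$ at $h=4$. For the second term, $L\ge M$ gives $L/(L-1)\le\kappa$, with strict inequality when $M\ge4$.

Our code keeps the two-candidate decoder of \cite[Section II-A]{XK}, and the constant $\frac{2M}{7M-6}$ already appears in \cite{XK}. Its last symbol is the confirm-or-deny signal of Schalkwijk and Barron \cite{SB} and Yamamoto and Itoh \cite{YI}. With this combination the transmitter never has to learn the second candidate.

\begin{theorem}\label{th:EXP}
For $M\ge2$,
\[
E^{\rm EXP}\ge\frac{M}{M-1}\,(S_1+S_2).
\]
\end{theorem}

The closest earlier code is the three-stage code of \cite[Section 5]{KLW}. Erasure decoding and the loud NACK also come from \cite{KLW}. The simplification is to send the NACK \emph{in place of} the echo. The transmitter can then treat a NACK, a wrong echo and a garbled echo alike, so the building block is unnecessary.

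\begin{proposition}\label{prop:converse}
For each fixed $M\ge2$, equality holds in Theorem~\ref{th:EXP}.
\end{proposition}

For $M=2$, the upper bound stated in \cite[(14)]{KLW} exceeds $2(S_1+S_2)$, and \cite{PD} describes the exact exponent as open. We know of no earlier proof of Proposition~\ref{prop:converse}.

\section{Error exponents for the two-way AWGN channel}\label{sec:two}

Now each terminal $i\in\{1,2\}$ has its own message $W_i$, and the two messages are independent and uniform on $\{1,\dots,M\}$. A terminal's input may depend on its message and its past outputs. Once each terminal subtracts its own signal, the channel is a pair of independent AWGN links \cite[Section III-A]{PD}. Let $S_i$ be the signal-to-noise ratio of the link leaving terminal $i$. We call $(E_{12},E_{21})$ achievable if some sequence of codes has exponent at least $E_{12}$ for $W_1$ and at least $E_{21}$ for $W_2$.

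\begin{theorem}\label{th:AS2}
Let $M\ge3$ and $\lambda\in[0,1]$. With active feedback and the AS constraint on both terminals, the following pair is achievable:
\[
E_{12}=\min\left\{\frac{2M}{7M-6}\,S_1,\ (1-\lambda)\frac\kappa4\,S_2\right\},\qquad E_{21}=\lambda\frac\kappa4\,S_2 .
\]
\end{theorem}

By the comparison made after Theorem~\ref{th:AS}, this contains \cite[Theorem 4]{PD}. It also covers every pair in \cite[Theorem 3]{PD}, where the coefficient of $(1-\lambda)S_2$ is $\frac{3Ms^2}{8(Mh+3(M-2))}\le\kappa/16$. That theorem concerns the passive scheme of \cite{XK}. We reach its pairs with an active code and do not reprove the claim about passive feedback.

\begin{theorem}\label{th:EXP2}
Let $M\ge2$. With active feedback and the EXP constraint on both terminals, every nonnegative pair with $E_{12}+E_{21}\le\kappa(S_1+S_2)$ is achievable.
\end{theorem}

This contains \cite[Theorem 5]{PD}. The pairs there are
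\[
E_{12}=\kappa\big(\lambda K_1S_1+(1-\lambda)J_2S_2\big),\qquad
E_{21}=\kappa\big(\lambda K_2S_2+(1-\lambda)J_1S_1\big),
\]
with $\lambda K_i+(1-\lambda)J_i\le1$, so their sum is at most $\kappa(S_1+S_2)$.

\section{The one-way channel under the AS constraint: Proof of Theorem~\ref{th:AS}}\label{sec:AS}

The codes of this section and the next have three stages. They use the forward link $M$ times, the feedback link $M$ times, and the forward link once, so we take $n\ge2M+1$. All other inputs are zero. From now on $Y\in\mathbb R^M$, $Z\in\mathbb R^M$ and $Y'\in\mathbb R$ denote the outputs of the three stages, and $N$, $\tilde N$ and $N'$ denote their noises.

\subsection{Scheme}

Put $a_1^2=\frac{6M}{7M-6}\,nS_1$, $a_2^2=\kappa nS_2$ and $\beta=\sqrt{2/3}$.

\textbf{1. Transmission.} The transmitter sends $a_1c_W$. The receiver finds the indices $I$ and $J$ of the largest and second largest coordinates of $Y$.

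\textbf{2. Feedback.} The receiver sends $a_2c_I$. The transmitter finds the index $\hat I$ of the largest coordinate of $Z$.

\textbf{3. Retransmission.} The transmitter sends $a_1/\sqrt6$ if $\hat I=W$, and $-a_1/\sqrt6$ otherwise. The receiver outputs $I$ if $Y_I-Y_J+\beta Y'\ge0$, and $J$ otherwise.

The two terminals always spend $a_1^2(1/\kappa+1/6)=nS_1$ and $a_2^2/\kappa=nS_2$.

\subsection{Probability of error analysis}

Let $W=w$, so that $Y_w-Y_v=a_1+N_w-N_v$ for $v\ne w$. An error requires one of three events.
\begin{enumerate}
\item \emph{$\hat I\ne I$.} Then $\tilde N_v-\tilde N_I\ge a_2$ for some $v\ne I$. Since $\tilde N$ is independent of $I$, this has probability at most $Me^{-a_2^2/4}$.
\item \emph{$w\notin\{I,J\}$.} Then $Y_u,Y_v\ge Y_w$ for two distinct indices $u,v\ne w$, so $N_u+N_v-2N_w\ge2a_1$. The left side has variance $6$.
\item \emph{$\hat I=I$, $\{I,J\}=\{w,v\}$, and the output is $v$.} Here $\beta Y'=\beta N'+a_1/3$ if $I=w$, and $\beta Y'=\beta N'-a_1/3$ if $J=w$. In either case the decision rule gives $N_v-N_w\pm\beta N'\ge4a_1/3$ for one choice of sign. The left side has variance $8/3$.
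\end{enumerate}
Cases 2 and 3 involve $\binom{M-1}2+2(M-1)\le M^2$ inequalities on the noise. By \eqref{eq:tail}, each has probability at most $e^{-a_1^2/3}$. Hence
\begin{equation}\label{eq:ASbound}
\prob_w(\text{error})\le M^2\exp\Big(-\frac{2M}{7M-6}\,nS_1\Big)+M\exp\Big(-\frac\kappa4\,nS_2\Big),
\end{equation}
which proves the theorem. \qed

\section{The one-way channel under the EXP constraint: Proof of Theorem~\ref{th:EXP}}\label{sec:EXP}

In this code the receiver echoes only a nearly perfect codeword, and the transmitter repeats its message loudly unless it hears a nearly perfect echo of it. To cause an error, the noise must therefore carry one codeword almost all the way to another on both links.

\subsection{Scheme}

Put $r=\ln n$ and $a_i=\sqrt{\kappa(nS_i-1)}$. Call two vectors \emph{close} if they differ by at most $r$ in every coordinate. Take $n\ge2M+1$ so large that
\begin{equation}\label{eq:large}
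2r<a_i\le n-r\quad(i=1,2),\qquad 16n^5e^{-r^2/2}\le1 .
\end{equation}
Since $a_1>2r$, no vector is close to two of the codewords $a_1c_v$.

\textbf{1. Transmission.} The transmitter sends $a_1c_W$.

\textbf{2. Feedback.} If $Y$ is close to some $a_1c_v$, the receiver sets $V=v$ and sends the echo $a_2c_v$. Otherwise it sets $V=1$ and sends the NACK $2ne_1$.

\textbf{3. Retransmission.} The transmitter sends $0$ if $Z$ is close to $a_2c_W$, and $2nW$ otherwise. The receiver rounds $Y'/(2n)$ to the nearest integer. It outputs that integer if it lies in $\{1,\dots,M\}$, and outputs $V$ otherwise.

\subsection{Power constraint}

If all $2M$ coordinates of $N$ and $\tilde N$ lie in $[-r,r]$, there is no NACK and no retransmission, and terminal $i$ spends $nS_i-1$. This condition fails with probability at most $4Me^{-r^2/2}$, and then each terminal spends at most $(2nM)^2$ more. The expected excess is at most $16n^2M^3e^{-r^2/2}\le1$, by \eqref{eq:large}. So both EXP constraints hold.

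\subsection{Probability of error analysis}

Let $W=w$. Outside an event of probability at most $3e^{-n^2/2}$ we have $|N'|<n$ and $\tilde N_1>-n$. Assume these inequalities, and suppose that the output is wrong.

Since $|N'|<n$, the rounding recovers the last input exactly. So the transmitter sent $0$, the output is $V$, and $Z$ is close to $a_2c_w$. In particular $Z_1\le a_2+r\le n$. A NACK would have given $Z_1=2n+\tilde N_1>n$, so the receiver sent an echo. Thus, with $v=V\ne w$,
\[
a_1c_w+N\ \text{ is close to }\ a_1c_v,\qquad a_2c_v+\tilde N\ \text{ is close to }\ a_2c_w .
\]
Reading coordinates $v$ and $w$ gives
\[
N_v\ge a_1-r,\qquad -N_w\ge a_1-r,\qquad \tilde N_w\ge a_2-r,\qquad -\tilde N_v\ge a_2-r .
\]
For each fixed $v$ these are four independent events. By \eqref{eq:tail} and a union bound over $v$,
\begin{equation}\label{eq:EXPbound}
\prob_w(\text{error})\le M\exp\big(-(a_1-r)^2-(a_2-r)^2\big)+3e^{-n^2/2}.
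\end{equation}
Finally $(a_i-r)^2=\kappa nS_i-o(n)$, which proves the theorem. \qed

\section{The two-way channel: Proofs of Theorems~\ref{th:AS2} and~\ref{th:EXP2}}\label{sec:twoproof}

Each stage of the codes above uses one link and leaves the other idle, and its inputs depend only on the message and earlier stages.

For Theorem~\ref{th:AS2}, send $W_1$ by the code of Section~\ref{sec:AS} with $S_2$ replaced by $(1-\lambda)S_2$. During the first stage, terminal 2 spends its remaining energy on the codeword $\sqrt{\kappa\lambda nS_2}\,c_{W_2}$. Terminal 1 decodes it by taking the largest coordinate. As in case 1 of Section~\ref{sec:AS}, this fails with probability at most $Me^{-\kappa\lambda nS_2/4}$. \qed

For Theorem~\ref{th:EXP2}, let $\theta\in(0,1)$. Send $W_1$ by the code of Section~\ref{sec:EXP}, using a fraction $\theta$ of each terminal's energy. At the same time send $W_2$ by that code with the terminals' roles exchanged, using the remaining fraction. The two codes occupy opposite links in every stage, so they do not interfere. They achieve $\theta\kappa(S_1+S_2)$ and $(1-\theta)\kappa(S_1+S_2)$. For $\theta\in\{0,1\}$, run only one code. \qed

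\section{Optimality under the EXP constraint: Proof of Proposition~\ref{prop:converse}}\label{sec:converse}

The proof combines a change of measure with Plotkin's averaging over pairs \cite{Plotkin}. The change of measure crosses two runs of the code, in the spirit of cut-and-paste arguments in communication complexity \cite{BJKS}.

Take any one-way code that meets the EXP constraints, and put $\delta=M\prob_e^{(n)}$, so that $\prob_w(\text{error})\le\delta$ for all $w$. We may assume $\delta<1/2$. Run $M$ independent copies of the code, with copy $w$ carrying message $w$. Let $X^{(w)},U^{(w)}\in\mathbb R^n$ be the inputs in copy $w$.

Fix $v\ne w$, and let $\mu$ be the joint law of the four output sequences of copies $v$ and $w$. Let $\nu$ be their law when the wires are crossed, so that transmitter $v$ is connected in both directions to receiver $w$, and transmitter $w$ to receiver $v$. The crossed system again consists of two independent runs of the code. Let $A$ be the event that receiver $v$ outputs $v$ and receiver $w$ outputs $w$. Then $\mu(A)\ge1-2\delta$. Under $\nu$ this event means that both runs fail, so $\nu(A)\le\delta^2$.

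Given the past, each output sample is a unit-variance Gaussian under both laws. Crossing exchanges the means $X_k^{(v)}$ and $X_k^{(w)}$, and also the means $U_k^{(v)}$ and $U_k^{(w)}$. Recall that $D(\mathcal N(x,1)\,\|\,\mathcal N(x',1))=(x-x')^2/2$. The chain rule and the data processing inequality for relative entropy give
\[
\Ex\|X^{(v)}-X^{(w)}\|^2+\Ex\|U^{(v)}-U^{(w)}\|^2=D(\mu\|\nu)\ge\mu(A)\ln\frac1{\nu(A)}-\ln2\ge2(1-2\delta)\ln\frac1\delta-\ln2,
\]
where the expectations refer to the uncrossed copies.

Any $M$ vectors satisfy $\sum_{v<w}\|x_v-x_w\|^2\le M\sum_w\|x_w\|^2$. By the power constraints, the left side above therefore sums over all pairs to at most $M^2n(S_1+S_2)$. Dividing by $\binom M2$, we get
\[
(1-2\delta)\ln\frac1\delta\le\kappa n(S_1+S_2)+\frac{\ln2}2 .
\]
A sequence of codes with positive exponent has $\delta\to0$, so its exponent is at most $\kappa(S_1+S_2)$. \qed

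\section{On the number of messages $M$}\label{sec:M}

All four codes fit in $2M+1$ channel uses. The prefactors in \eqref{eq:ASbound} and \eqref{eq:EXPbound} are polynomial in $M$. Since $1<\kappa\le2$, both the threshold on $n$ in \eqref{eq:large} and the $o(n)$ term after \eqref{eq:EXPbound} can be chosen independently of $M$. Theorems~\ref{th:AS}--\ref{th:EXP2} therefore remain valid when $M\to\infty$ with $M\le(n-1)/2$, with each coefficient replaced by its limit. The active feedback schemes of \cite[Section VII]{PD} allow about $\sqrt{2n}$ messages under the AS constraint and $n/3$ under the EXP constraint.

\section{Conclusions}\label{sec:end}

One transmission, one echo and one final symbol suffice for the active feedback exponents of \cite{PD}, under either power constraint and on both the one-way and the two-way channel. For fixed $M$, the one-way EXP exponent obtained in this way is the best possible. No optimality is claimed for the AS exponent or for the two-way regions.

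\end{document}
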